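# Black-Box Federated Distillation into the Clients' Own Classifiers: The Optimal Worst-Case Approximation Ratio Is 2N−1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated knowledge distillation (KD), clients with private data and private architectures learn from one another through predictions on unlabeled public data. We determine how closely this can approximate centralized training when the data are heterogeneous and the architectures are imperfect. Consider $N\ge2$ equally weighted clients with model classes of bounded dimension, and public data drawn from the global input distribution. Call a protocol black-box if its sample sizes and communication do not grow with the input space. If each client must return a classifier from its own class, the best worst-case ratio between the expected average error of such a protocol and the centralized optimum is exactly $2N-1$, up to an arbitrarily small additive error. It is attained by a min-max game in which the server guesses the owner and the label of each public input. For soft binary predictions under squared loss, with a common regression function and ensembles allowed, the best ratio to the centralized approximation error is exactly $N$. Both lower bounds follow from a simulation theorem. That theorem also covers protocols with long messages, provided that no private input can be shortlisted from the transcript.

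## I. Introduction

Organizations that want to train models together often cannot exchange their data. They may also be unable to exchange their models, which can be large, proprietary and built on different architectures. Federated KD addresses both obstacles by having the clients report only what their models predict on a public unlabeled dataset.

In `FedMD` [2], every client moves its predictions toward their average. Han, Shi and Huang [1] observed that this can produce a wrong consensus when the local datasets are heterogeneous. They asked how to steer all clients to the unknown true labels. Their algorithm, `FedAL`, adds a discriminator that tries to identify the client behind each output. Its analysis concerns agreement and stationarity, and its generalization bound contains the discrepancy between each local distribution and the public one. That term can be of constant size under strong heterogeneity, however much data there is. It is therefore unclear whether the remaining error is due to the algorithms or to the black-box setting itself.

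**Key question:** *How close can any black-box protocol bring the clients to the accuracy that their own architectures would reach on the pooled data?*

There are two difficulties. First, nobody can evaluate the objective. The error of client $n$ on the data of client $n'$ involves a model that one of them keeps and examples that the other keeps. Second, a lower bound must cover arbitrary interactive messages, since a protocol need not restrict itself to logits.

For the first difficulty, we write the global error as the local error plus a correction. The correction could be computed on public data if the owner and label of each public input were known, and we let the server choose both adversarially. For the second, we show that after a random relabeling of the inputs, a protocol can exploit only those statistics of the task that model outputs reveal.

Our contributions concern $N\ge2$ equally weighted clients with classes of bounded dimension. The ratios are worst-case, hold in expectation up to a small additive error, and assume public data from the global input distribution.

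- *Min-max game:* We give a protocol, `FedAttr`, whose average classification error is at most $2N-1$ times the centralized optimum. It needs no assumption on heterogeneity and no density estimates. Each client solves one weighted empirical risk minimization per round, and the number of rounds is logarithmic in $N$.
- *Simulation theorem:* We bound what any protocol can learn on randomly relabeled instances, unless its transcript places a private input on a short list.
- *Exact ratios:* No black-box protocol whose clients return classifiers from their own classes improves on $2N-1$. If every local distribution is at most $\kappa$ times the global one, where $\kappa\ge2$ and $N/\kappa$ is an integer, the optimal ratio is $2\kappa-1$. For soft binary predictions under squared loss, with a common regression function and ensembles allowed, it is $N$.
- *Limits of reaching the true labels:* `FedAttr` has small error whenever the centralized error is much smaller than $1/N$. At centralized error $1/N$, every black-box protocol can be forced arbitrarily close to chance, even when every client fits its own data perfectly.

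## II. Related Work

Most generalization bounds for federated KD, including those of [1] and [3], build on domain adaptation theory [4] and contain an additive discrepancy. `FedGO` [5] removes this term for an ensemble of models from a common class. It weights the clients by exact density ratios, as in [6]. With different classes, such ratios do not remove our lower bound: every client knows its own ratio exactly in our main hard instance.

Afonin and Karimireddy [7] study two kernel regressors that exchange models and evaluate them on each other's private inputs. Bistritz et al. [8] prove convergence to stationary points at which the devices agree. Dubey and Huo [9] study the cost of quantizing logits. Distributed PAC learning [10] allows examples and hypotheses to be transmitted. To our knowledge, the optimal approximation ratio for private, different and misspecified classes was not known. Table I compares the closest results.

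**Table I. Guarantees for heterogeneous clients.**

| Ref. | Model classes | Main limitation or cost | Lower bound for all protocols |
|---|---|---|---|
| [1] | Different | Additive discrepancy | No |
| [5] | Common | Exact density ratios | No |
| [7] | Two kernels | Models are exchanged | No |
| This paper | Different | Factor $2N-1$ | Matching |

Several ingredients come from earlier work.

- Adversarial labeling of unlabeled data appears in Balsubramani and Freund [11]. Playing a no-regret learner against best responses is due to Freund and Schapire [12].
- Our soft-label objective is a form of co-regularization [13], solved by the Frank–Wolfe method [14]. Its analysis resembles stability bounds in optimal recovery [15].
- The partition in the simulation proof comes from lifting theorems [16], [17] and from presampling in cryptography [18].
- For $N=2$ our two ratios are 3 and 2. This recalls the proper and improper ratios in density estimation [19], although the problems differ.

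## III. Problem Formulation and Preliminaries

### A. Problem Formulation

An *instance* consists of a finite input space $\mathcal X$, local distributions $\mathcal D_1,\dots,\mathcal D_N$ on $\mathcal X\times\mathcal K$, and model classes $\mathcal H_1,\dots,\mathcal H_N$. Here $N\ge2$ and $\mathcal K$ is a set of $K\ge 2$ labels. The global distribution is $\mathcal D=\frac1N\sum_n\mathcal D_n$, with input marginal $\mathcal D^X$. The instance has *heterogeneity at most $\kappa$* if $\mathcal D_n\le\kappa\mathcal D$ for all $n$. This always holds for $\kappa=N$.

Client $n$ has a sample $S_n$ of $\phi$ independent examples from $\mathcal D_n$. The public dataset $x_1,\dots,x_m$ is drawn independently from a distribution $\mathcal P$. Unless stated otherwise, $\mathcal P=\mathcal D^X$.

**Hard labels.** Models map $\mathcal X$ to $\mathcal K$. The dimension of $\mathcal H_n$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H_n$. For $\mathbf h=(h_1,\dots,h_N)$, the average global and local errors are

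$$G(\mathbf h)=\frac1N\sum_n\mathcal D\big(h_n(x)\ne y\big),\qquad L(\mathbf h)=\frac1N\sum_n\mathcal D_n\big(h_n(x)\ne y\big).$$

Each client must return a model from its own class. The centralized optimum $\mathrm{OPT}$ is the minimum of $G$ over $\prod_n\mathcal H_n$. This is problem (1) of [1] for the zero-one loss.

**Soft labels.** Here $\mathcal K=\{0,1\}$, and the regression function $\eta(x)=\mathbb E_{\mathcal D_n}[y\mid x]$ is the same for all clients. Models take values in a fixed finite set $V$ with $\{0,1\}\subseteq V\subset[0,1]$, and dimension means pseudo-dimension. Clients may return any predictors $p_n:\mathcal X\to[0,1]$. Their excess risk is

$$G_2(\mathbf p)=\frac1N\sum_n\mathbb E_{\mathcal D^X}\big(p_n(x)-\eta(x)\big)^2 .$$

The approximation error $\mathrm{OPT}_2$ is the minimum of $G_2$ over $\prod_n\mathcal H_n$. It does not include label noise.

Throughout, $d\ge1$ bounds the dimensions and $C$ denotes an absolute constant.

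### B. Black-Box Protocols

Client $n$ knows $\mathcal H_n$, as an indexed family of functions, and $S_n$. It has private coins. Everybody sees the public dataset and shared coins. The clients broadcast $B$ bits in total, over any number of rounds, and the public history determines who speaks next. The server has no private input, so the clients can compute its messages themselves. The *transcript* $W$ consists of the public dataset, the shared coins and the $B$ bits. Computation is unrestricted.

**Definition III.1 (Achievable ratio).** Fix $N$ and $\mathcal K$. A ratio $c$ is *achievable by black-box protocols* if, for every $d$ and $\varepsilon>0$, there are $\phi,m,B$ with the following property. For every finite input space, some protocol with these resources satisfies

$$\mathbb E\,G(\hat{\mathbf h})\le c\cdot\mathrm{OPT}+\varepsilon$$

on all instances of dimension at most $d$. For soft labels, fix $V$ and use $G_2$ and $\mathrm{OPT}_2$.

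The black-box restriction is that the resources do not depend on the input space. Inputs and models may therefore be too long to send. `FedMD` and `FedAL`, run with fixed sample sizes, rounds and precision, obey this restriction. Our lower bounds also hold under the following condition, which permits much longer messages.

**Definition III.2 (Opacity).** A protocol is *$(\ell,\delta)$-opaque* on an instance if every attacker who maps $W$ to a list of at most $\ell$ inputs includes a private input in that list with probability at most $\delta$. The attacker may depend on the instance.

## IV. Proposed Algorithm: `FedAttr`

### A. `FedAttr` Framework

For each public input, the server keeps a distribution $\pi$ over pairs $(n,k)$. It is a guess that the input came from client $n$ and has label $k$. Write $\pi(k)=\sum_n\pi(n,k)$. For $2\le\kappa\le N$, the admissible guesses form the convex set

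$$\Delta_\kappa=\Big\{\pi:\ \pi(n,k)\le\tfrac{\kappa}{N}\,\pi(k)\ \text{ for all } n,k\Big\}.$$

If the clients predict $\mathbf k=(k_1,\dots,k_N)$, the server's payoff is

$$U(\mathbf k;\pi)=\sum_n\Big[\pi(n,k_n)-\tfrac1N\pi(k_n)\Big]. \tag{1}$$

This measures how much better than chance the server attributes the predictions to the clients. A discriminator that attributes outputs to clients is the idea of [1]. Ours is attached to a specific public input and also guesses its label.

### B. Min-Max Game Formulation

We allow a mismatched public distribution through a number $b\ge1$ with $\mathcal D^X\le b\,\mathcal P$. The default is $b=1$. Let $\hat L_n$ denote the empirical error on $S_n$.

**Game IV.1 (Attribution game).**

- *Players:* the server and the $N$ clients.
- *Strategies:* client $n$ chooses $h_n\in\mathcal H_n$, and the server chooses $\pi_1,\dots,\pi_m\in\Delta_\kappa$.
- *Payoffs:* the server maximizes, and the clients minimize,

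$$F(\mathbf h,\boldsymbol\pi)=\frac1N\sum_n\hat L_n(h_n)+\frac bm\sum_{i=1}^mU\big(\mathbf h(x_i);\pi_i\big).$$

The minimization separates over the clients. Client $n$ minimizes

$$\hat L_n(h)-\frac bm\sum_i\pi_i\big(h(x_i)\big)+\frac{bN}m\sum_i\pi_i\big(n,h(x_i)\big). \tag{2}$$

The three terms are a local loss, a distillation reward and an adversarial penalty. Two properties of the game drive the analysis. All proofs are in the supplementary material.

**Lemma IV.2 (Bound on the server's payoff).** For $\kappa\ge2$, every $\pi\in\Delta_\kappa$, every $\mathbf k$ and every label $y$,

$$U(\mathbf k;\pi)\le\frac{\kappa-1}{N}\,\big|\{n:k_n\ne y\}\big| .$$

**Lemma IV.3 (Truthful server).** Suppose that the heterogeneity is at most $\kappa$ and $\mathcal D^X\le b\mathcal P$. Draw $x\sim\mathcal P$ and $y\sim\mathcal D(\cdot\mid x)$, with $y$ arbitrary if $\mathcal D^X(x)=0$. There are guesses $\pi^*_{x,y}\in\Delta_\kappa$ and functions $w_n$ with $\mathbb E\,w_n(x,y)^2\le b\kappa$ such that, for all $\mathbf h$,

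$$b\,U\big(\mathbf h(x);\pi^*_{x,y}\big)=\frac1N\sum_nw_n(x,y)\,\mathbf 1[h_n(x)=y].$$

The expectation of this quantity is $G(\mathbf h)-L(\mathbf h)$.

So the server has a strategy that charges the clients their true global error. Against accurate models, no strategy can add much to the local error.

### C. `FedAttr` Algorithm

**Algorithm 1 (`FedAttr`).** Set $\gamma=\sqrt{\ln(NK)/T}$. For $t=1,\dots,T$:

1. For each $i$, the server sends the guess $\pi_i^t\in\Delta_\kappa$ that maximizes $\gamma\sum_{s<t}U(\mathbf h^s(x_i);\pi)+H(\pi)$, where $H$ is Shannon entropy.
2. Each client $n$ finds a minimizer $h_n^t\in\mathcal H_n$ of (2) for $\boldsymbol\pi^t$, and sends its $m$ public predictions.

The clients return $\hat{\mathbf h}=\mathbf h^\tau$ for a uniformly random round $\tau$.

With $\kappa=N$, no knowledge of the heterogeneity is needed and step 1 is a softmax.

### D. Soft-Label Variant

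For soft labels, output averaging suffices if it is given weight $N$ and the clients use ensembles. Let $\hat{\mathbb E}_n$ and $\hat{\mathbb E}_{\mathcal P}$ be the averages over $S_n$ and over the public dataset. Put $\bar p=\frac1N\sum_np_n$. The objective is

$$\hat J(\mathbf p)=\frac1N\sum_n\Big[\hat{\mathbb E}_n(p_n-y)^2+N\,\hat{\mathbb E}_{\mathcal P}(p_n-\bar p)^2\Big]. \tag{3}$$

**Algorithm 2.** Set $\gamma=1/\sqrt T$ and choose any $p_n^1\in\mathcal H_n$. For $t=1,\dots,T$, each client $n$:

1. finds $h_n^t\in\mathcal H_n$ minimizing $\hat{\mathbb E}_n[(p_n^t-y)h]+N\,\hat{\mathbb E}_{\mathcal P}[(p_n^t-\bar p^{\,t})h]$;
2. sets $p_n^{t+1}=(1-\gamma)p_n^t+\gamma h_n^t$.

The clients broadcast the public predictions of $p_n^1$ and of every $h_n^t$. These determine $\bar p^{\,t}$ on the public dataset. They return $\hat{\mathbf p}=\mathbf p^\tau$ for a uniformly random round $\tau$.

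## V. Theoretical Analysis

### A. Communication Overhead

The clients send $TNm\lceil\log_2K\rceil$ bits in Algorithm 1 and $(T+1)Nm\lceil\log_2|V|\rceil$ bits in Algorithm 2. All their messages are predictions on public inputs. Neither count depends on the input space.

### B. Generalization Bounds

Define the public disagreement of a tuple of classifiers by

$$\mathrm{Dis}(\mathbf f)=\mathbb E_{x\sim\mathcal P}\ \min_{k}\ \tfrac1N\big|\{n:f_n(x)\ne k\}\big| .$$

**Theorem V.1 (Hard labels).** Suppose that the heterogeneity is at most $\kappa\in[2,N]$ and $\mathcal D^X\le b\mathcal P$. For every $\mathbf f\in\prod_n\mathcal H_n$, Algorithm 1 satisfies

$$\mathbb E\,G(\hat{\mathbf h})\le L(\mathbf f)+b(\kappa-1)\mathrm{Dis}(\mathbf f)+C\sqrt{\frac d\phi}+C\sqrt{\frac{b\kappa d}m}+2b\sqrt{\frac{\ln(NK)}T}.$$

If $b=1$ and $\mathbf f$ attains $\mathrm{OPT}$, the first two terms sum to at most $(2\kappa-1)\mathrm{OPT}$.

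We note three consequences.

- **Convergence to the true labels.** If one function labels all the data and lies in every class, the first two terms vanish for it. This needs only $\mathcal D^X\le b\mathcal P$, and the local supports may be disjoint.
- **Number of rounds.** For $b=1$, the last term is at most $\varepsilon$ after $4\ln(NK)/\varepsilon^2$ rounds.
- **Locally perfect models.** If $b=1$ and the optimal models make no local errors, the ratio improves to $\kappa-1$.

**Theorem V.2 (Soft labels).** In the soft-label setting, with $\mathcal P=\mathcal D^X$ and arbitrary heterogeneity, Algorithm 2 satisfies

$$\mathbb E\,G_2(\hat{\mathbf p})\le N\cdot\mathrm{OPT}_2+C\sqrt{\frac d\phi}+CN\sqrt{\frac dm}+\frac{2(N+1)}{\sqrt T}.$$

### C. Simulation Theorem

Client $n$'s *view* of an input is the vector $\psi_n(x)=(h(x))_{h\in\mathcal H_n}$. Consider a finite family of instances, indexed by $\omega$, with the same input space and the same classes. We call them *twins* if the following do not depend on $\omega$:

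- the input marginal $\mathcal D^X$;
- for each $n$, the law of $(\psi_n(x),y)$ under $\mathcal D_n$.

On a small input space, clients can tell twins apart by sending examples. We therefore enlarge the space. Let $\sigma=(\sigma_1,\dots,\sigma_Q)$ be permutations of $\mathcal X$. The *lift* of an instance by $\sigma$ has input space $[Q]\times\mathcal X$, where the input $(j,s)$ stands for $\sigma_j(s)$. A model $h$ becomes $(j,s)\mapsto h(\sigma_j(s))$. An example $(x,y)$ becomes $((j,\sigma_j^{-1}(x)),y)$, with $j$ uniform and independent. Lifting preserves errors, dimensions and heterogeneity.

**Lemma V.3 (Opaque protocols).** On every lifted instance:

1. Every protocol with $B$ bits is $(\ell,\ 2^BN\phi\ell/Q)$-opaque.
2. Every protocol whose transcript is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one private example is $\big(\ell,\ N\phi(e^{\varepsilon_0}\ell/Q+\delta_0)\big)$-opaque.

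Now choose the $\sigma_j$ independently and uniformly, and run a protocol on the lift of twin $\omega$. Suppose that its outputs $\hat h_n$ take values in $[0,1]$. The mean prediction at $x\in\mathcal X$ is

$$\mu_n^\omega(x)=\mathbb E\,\hat h_n\big(j,\sigma_j^{-1}(x)\big),$$

where the expectation is over $\sigma$, the execution and a fresh uniform $j$.

**Theorem V.4 (Simulation).** Let $0<\delta<1$, $Q\ge\phi^2/\delta$ and

$$\ell=\frac{2|\mathcal X|\,\phi}{\delta}\,\ln\frac{2^{B+1}|\mathcal X|^m}{\delta^2}.$$

Suppose that a protocol with resources $\phi,m,B$ is $(\ell,\delta)$-opaque on all lifts of a family of twins. Then, for every client $n$ and all twins $\omega,\omega'$,

$$\frac1{|\mathcal X|}\sum_x\big|\mu_n^\omega(x)-\mu_n^{\omega'}(x)\big|\le16N\sqrt\delta .$$

**Remark.** By Lemma V.3, the hypothesis holds for fixed $\phi,m,B$ once $Q$ is large. It also holds for differentially private transcripts when $\delta_0\le\delta/(2N\phi)$ and $B+m+1\le c_0Q/\phi^2$, where $c_0>0$ depends only on $N,|\mathcal X|,\delta,\varepsilon_0$. In that case the communication may be exponential in the length of an input. Opacity is an information-theoretic condition, so the theorem does not cover sending the data under computational encryption.

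### D. Optimality

**Lemma V.5 (Hard instances).** Let $M\ge2$ and $1\le g\le N/2$ be integers, and put $\kappa=N/g$. There are two families of twins with noiseless binary labels and classes of dimension at most 1. Any protocol that satisfies the hypotheses of Theorem V.4 for a family obeys the corresponding bounds below, with $\xi=16N\sqrt\delta$.

1. The first family has heterogeneity $\kappa$ and $\mathrm{OPT}=\mathrm{OPT}_2=1/(\kappa M)$. If the clients return models from their own classes, then on some lift
$$\mathbb E\,G\ge\Big(2\kappa-1-\frac{2(\kappa-1)}M\Big)\mathrm{OPT}-\xi .$$
If they return arbitrary predictors, then on some lift $\mathbb E\,G_2\ge\kappa(1-1/M)\,\mathrm{OPT}_2-2\xi$.
2. In the second family, each client has a model with error $0$ on its own distribution and error $1/(N-1)$ on every other client's distribution. Even if the clients return arbitrary classifiers, $\mathbb E\,G\ge\frac12-\xi$ on some lift.

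Combining these results gives the main theorem.

**Theorem V.6 (Optimal ratios).** Let $N\ge2$ and $\mathcal P=\mathcal D^X$. In the sense of Definition III.1:

1. For hard labels, the least achievable ratio is exactly $2N-1$. Over instances of heterogeneity at most $\kappa$, where $\kappa\ge2$ and $N/\kappa$ is an integer, it is exactly $2\kappa-1$.
2. For soft labels, the least achievable ratio is exactly $N$.

Moreover, for all $\phi,m,B$ and $\varepsilon>0$, there is an input space on which every protocol with these resources has $\mathbb E\,G\ge\frac12-\varepsilon$ on some binary instance with $\mathrm{OPT}\le1/N$. In that instance, every client has a model with no local error and global error $1/N$.

## VI. Conclusion

With representative public data, black-box federated KD into the clients' own classifiers costs a factor of exactly $2N-1$ in worst-case error. A discriminator that guesses both the owner and the label of each public input attains this factor. For soft labels under squared loss with a common regression function, ensembles attain the optimal factor $N$ on the approximation error.

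These are worst-case results. The lower bounds use large input spaces and models with long descriptions, and the algorithms assume exact local minimization. For classification with arbitrary output classifiers, our results place the optimal ratio between $N$ and $2N-1$ but do not determine it. The ratio for cross-entropy also remains open.

## Supplementary Material

### A. Preliminaries

We use three standard facts. Below, $\hat{\mathbb E}$ is an average over $k$ independent draws.

**(F1)** [20, Sections 2.6 and 2.14]. If $\mathcal A$ is a class of sets of VC dimension at most $d$ and $w$ is a fixed function, then

$$\mathbb E\sup_{A\in\mathcal A}\big|(\hat{\mathbb E}-\mathbb E)\,w\mathbf 1_A\big|\le C\sqrt{d\,\mathbb Ew^2/k}.$$

**(F2)** [20], [21]. A $[0,1]$-valued class of pseudo-dimension at most $d$ has Rademacher complexity at most $C\sqrt{d/k}$. Rademacher complexity is unchanged by taking convex hulls and is subadditive under sums. Composition with a $\lambda$-Lipschitz map that fixes $0$ multiplies it by at most $2\lambda$. The expected uniform deviation of a class is at most twice its Rademacher complexity.

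**(F3)** [22, Section 2]. Consider linear gains with coefficients in $[-1,1]$ on a closed convex subset of the simplex on $q$ points. Following the entropy-regularized leader with rate $\gamma$ has regret at most $(\ln q)/\gamma+\gamma T$, for every sequence of $T$ gains.

### B. Proof of Lemma IV.2

Put $c(n,k)=\pi(n,k)-\pi(k)/N$. Then $\sum_nc(n,y)=0$, and

$$-\pi(k)/N\le c(n,k)\le(\kappa-1)\pi(k)/N.$$

Therefore

$$U(\mathbf k;\pi)=\sum_{n:\,k_n\ne y}\big[c(n,k_n)-c(n,y)\big]\le\sum_{n:\,k_n\ne y}\frac{(\kappa-1)\pi(k_n)+\pi(y)}N .$$

Each numerator is at most $\kappa-1$, because $\kappa\ge2$ and $\pi(k_n)+\pi(y)\le1$. ∎

### C. Proof of Lemma IV.3

Let $v=\mathcal D^X/\mathcal P\le b$ and $r_n=\mathcal D_n/\mathcal D\le\kappa$. Set $r_n=1$ where $\mathcal D$ vanishes. Then $\sum_nr_n=N$, so

$$\pi^0(n,k)=r_n(x,y)\,\mathbf 1[k=y]/N$$

belongs to $\Delta_\kappa$. By (1), $U(\mathbf k;\pi^0)=\frac1N\sum_n(r_n-1)\mathbf 1[k_n=y]$. The uniform distribution also belongs to $\Delta_\kappa$, and its payoff is always zero.

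Let $\pi^*_{x,y}$ be the mixture of these two guesses that gives weight $v(x)/b$ to $\pi^0$. The stated identity holds with $w_n=v\,(r_n-1)$. Moreover,

$$\mathbb E\big[w_n\mathbf 1[h_n(x)=y]\big]=\mathcal D_n(h_n(x)=y)-\mathcal D(h_n(x)=y),$$

and the average of the right side over $n$ is $G(\mathbf h)-L(\mathbf h)$. Finally, $\mathbb E_{\mathcal D}\,r_n=1$ gives $\mathbb Ew_n^2\le b\,\mathbb E_{\mathcal D}(r_n-1)^2\le b(\kappa-1)$. ∎

### D. Proof of Theorem V.1

For the analysis, attach a hidden label $y_i$ to each public input as in Lemma IV.3, and put $\pi_i^*=\pi^*_{x_i,y_i}$. By that lemma, $F(\mathbf h,\boldsymbol\pi^*)$ has mean $G(\mathbf h)$. It is an average over $n$ of two empirical means that involve only $h_n$. Applying (F1) to each gives

$$\mathbb E\sup_{\mathbf h}\big|G(\mathbf h)-F(\mathbf h,\boldsymbol\pi^*)\big|\le C\sqrt{d/\phi}+C\sqrt{b\kappa d/m}. \tag{4}$$

The coefficient of $\pi(n,k)$ in (1) is $\mathbf 1[k_n=k]-\frac1N|\{n':k_{n'}=k\}|$, which lies in $[-1,1]$. So (F3) applies at every public input. With $R=2b\sqrt{\ln(NK)/T}$,

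$$\frac1T\sum_tF(\mathbf h^t,\boldsymbol\pi^*)\le\frac1T\sum_tF(\mathbf h^t,\boldsymbol\pi^t)+R\le\frac1T\sum_tF(\mathbf f,\boldsymbol\pi^t)+R. \tag{5}$$

The second inequality holds because the clients play best responses.

Apply Lemma IV.2 at each $x_i$, taking $y$ to be the most frequent entry of $\mathbf f(x_i)$. This bounds every $F(\mathbf f,\boldsymbol\pi^t)$ by the empirical version of $L(\mathbf f)+b(\kappa-1)\mathrm{Dis}(\mathbf f)$. Taking expectations in (5) and using (4) proves the bound.

If $b=1$, then $\mathcal P=\mathcal D^X$, and comparison with the true label gives $\mathrm{Dis}(\mathbf f)\le G(\mathbf f)$. Also $L(\mathbf f)\le\kappa G(\mathbf f)$. The last claim follows. ∎

### E. Proof of Theorem V.2

**A pointwise inequality.** Let $u,e\in\mathbb R^N$ and $z\in[N]$. Let $\bar u$ be the mean of the entries of $u$, and put $v_n=u_n-\bar u$. We claim that

$$\tfrac1N\|u\|^2\le\|e\|^2+2u_z(u_z-e_z)+2\langle v,u-e\rangle. \tag{6}$$

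Let $\mathbf 1_z$ be the $z$th basis vector. We have $\|u\|^2=\|v\|^2+N\bar u^2$, $\langle v,u\rangle=\|v\|^2$ and $\bar u=u_z-v_z$. Hence the right side of (6) minus the left side equals

$$\|e-u_z\mathbf 1_z-v\|^2+\big(1-\tfrac1N\big)\|v\|^2-v_z^2 .$$

Since $\sum_nv_n=0$, Cauchy–Schwarz gives $v_z^2\le(N-1)(\|v\|^2-v_z^2)$. This proves (6).

Let $\mathbf f$ attain $\mathrm{OPT}_2$, and define

$$\Gamma(\mathbf p,\mathbf f)=\frac1N\sum_n\mathbb E_{\mathcal D_n}\big[(p_n-y)(p_n-f_n)\big]+\sum_n\mathbb E_{\mathcal P}\big[(p_n-\bar p)(p_n-f_n)\big].$$

Draw $z$ uniformly and $x$ from the input marginal of $\mathcal D_z$, so that $x\sim\mathcal P$. Apply (6) with $u_n=p_n(x)-\eta(x)$ and $e_n=f_n(x)-\eta(x)$. Since $\mathbb E_{\mathcal D_n}[y\mid x]=\eta(x)$, taking expectations gives

$$G_2(\mathbf p)\le N\cdot\mathrm{OPT}_2+2\Gamma(\mathbf p,\mathbf f). \tag{7}$$

**Optimization error.** Let $\hat\Gamma$ be the empirical version of $\Gamma$. Expanding the quadratic (3) gives

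$$\hat J(\mathbf p^{t+1})\le\hat J(\mathbf p^t)-2\gamma\,\hat\Gamma(\mathbf p^t,\mathbf h^t)+\gamma^2(N+1).$$

The choice of $\mathbf h^t$ ensures that $\hat\Gamma(\mathbf p^t,\mathbf h^t)\ge\hat\Gamma(\mathbf p^t,\mathbf f)$. As $0\le\hat J\le N+1$, summing over $t$ yields

$$\frac2T\sum_t\hat\Gamma(\mathbf p^t,\mathbf f)\le(N+1)\Big(\frac1{\gamma T}+\gamma\Big)=\frac{2(N+1)}{\sqrt T}. \tag{8}$$

**Sampling error.** Let $\mathbf p$ range over the convex hulls of the classes. Each factor in $\Gamma$ then ranges over a $[-1,1]$-valued class. By (F2), this class has Rademacher complexity $O(\sqrt{d/k})$ on $k$ points. The same holds for the products, by contraction and the identity $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$. Thus

$$\mathbb E\sup_{\mathbf p}\big|\Gamma(\mathbf p,\mathbf f)-\hat\Gamma(\mathbf p,\mathbf f)\big|\le C\sqrt{d/\phi}+CN\sqrt{d/m}.$$

Together with (7) and (8), this proves the theorem. ∎

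### F. Proof of Lemma V.3

Each lifted input has probability at most $1/Q$ under every local distribution.

For part 1, fix the public dataset, the shared coins and the attacker's coins. These are independent of the private samples. The union of the attacker's lists over all message strings has at most $2^B\ell$ elements. A union bound over the $N\phi$ private inputs finishes the proof.

For part 2, fix one private example and replace it in the execution by an independent copy. The list then contains the original input with probability at most $\ell/Q$. By differential privacy, the probability in the real execution is at most $e^{\varepsilon_0}\ell/Q+\delta_0$. Sum over the examples. ∎

### G. Proof of Theorem V.4

Extend the protocol by one step. The shared coins choose a uniform test input $(j^*,s^*)$. The client named in the theorem broadcasts a bit whose mean is its prediction there. From now on $W$ denotes the extended transcript.

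Fix a twin $\omega$. We show that the law of $(W,\sigma)$ is within total variation distance $8N\sqrt\delta$ of a law that does not depend on $\omega$. This suffices, because the pair consisting of $\sigma_{j^*}(s^*)$ and the last bit is a function of $(W,\sigma)$. Its first entry is uniform on $\mathcal X$, and given that this entry is $x$, the bit has mean $\mu_n^\omega(x)$.

**Step 1: A reference experiment.** For each client $n$, define a distribution $\nu_n$ as follows. Draw $(x',y)\sim\mathcal D_n$, then replace $x'$ by a uniform input with the same view $\psi_n$. By the definition of twins, $\nu_n$ does not depend on $\omega$.

In the *reference experiment*, each client samples from the lift of $\nu_n$, while the public dataset is drawn as before. This experiment is the same for all twins.

Client $n$'s lifted class is the table $A_n=(\psi_n\circ\sigma_j)_{j\in[Q]}$. The lift of $\nu_n$ depends on $\sigma$ only through $A_n$. Put $\lambda_n=\mathcal D_n/\nu_n$, with $0/0=0$. Given $\sigma$, the likelihood ratio of a real sample to a reference sample is

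$$\Lambda_n(\sigma,S)=\prod_{((j,s),y)\in S}\lambda_n\big(\sigma_j(s),y\big).$$

Given $A_n$, the permutations $\sigma_j$ are independent, and $\sigma_j(s)$ is uniform among the inputs with the recorded view. Therefore

$$\mathbb E\big[\Lambda_n(\sigma,S)\mid A_n\big]\le1\quad\text{for every fixed }S\text{ with distinct indices }j. \tag{9}$$

**Step 2: Factorization.** Each message depends only on the public history and on the sender's input and coins. Hence

$$\Pr(W\mid\sigma,S_1,\dots,S_N)=u_0(W,\sigma)\prod_nu_n(W,A_n,S_n),$$

where $u_0$ accounts for the public dataset and the shared coins. Let $q_n(S)$ be the distribution proportional to $u_n(W,A_n,S)$ times the reference probability of $S$. It depends only on $(W,A_n)$. Define

$$Z_n=\sum_Sq_n(S)\,\Lambda_n(\sigma,S).$$

All probabilities below refer to the real experiment. The factorization has three consequences.

- The ratio of the real to the reference probability of $(W,\sigma)$ is $\prod_nZ_n$.
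- Given $(W,\sigma)$, the sample $S_n$ has law $q_n\Lambda_n/Z_n$.
- We have $\mathbb E[1/Z_n]\le1$. Indeed, dividing a positive real probability of $(W,\sigma)$ by $Z_n$ gives its probability when client $n$ alone uses a reference sample.

**Step 3: A short list.** Fix $n$ and condition on $(W,A_n)$. Let $\rho$ be the conditional law of $\sigma$. Let $\rho_0$ be its law given $A_n$ alone, which is a product measure. Put $\alpha=\delta/\phi$.

We partition the support of $\rho$ as in [16], [17]. While the remaining set $R$ is nonempty, choose an inclusion-maximal $J\subseteq[Q]$ for which some value $a$ satisfies

$$\rho(\sigma_J=a\mid R)\ge e^{\alpha|J|}\rho_0(\sigma_J=a)>0. \tag{10}$$

Such a set exists, since $J=\emptyset$ satisfies (10). Remove the piece $P=R\cap\{\sigma_J=a\}$ from $R$. By maximality and the product form of $\rho_0$, every $J'$ disjoint from $J$ and every $a'$ satisfy

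$$\rho(\sigma_{J'}=a'\mid P)\le e^{\alpha|J'|}\rho_0(\sigma_{J'}=a'). \tag{11}$$

From now on, $P$, $J$ and $R$ refer to the piece that contains the actual $\sigma$.

We next bound $|J|$. The shared coins and the indices $j$ of the public inputs are independent of $\sigma$. The rest of $W$ takes at most $\Omega=2^{B+1}|\mathcal X|^m$ values. With probability at least $1-\delta$, its observed value has conditional probability at least $\delta/\Omega$, given those coins, those indices and $A_n$. Bayes' rule then gives $\rho\le(\Omega/\delta)\rho_0$.

Also, $\rho(R)\ge\delta$ with probability at least $1-\delta$. This is because all pieces removed after the remaining mass falls below $\delta$ have total mass below $\delta$. When both events hold, (10) gives $e^{\alpha|J|}\le\Omega/\delta^2$. Equivalently, $|J|\le\ell/(2|\mathcal X|)$.

For each fixed $\sigma$, consider the following attacker on the original protocol. It draws the test input itself and computes $J$ for both values of the last bit. It lists $J\times\mathcal X$ for each value that satisfies the size bound. The list has at most $\ell$ inputs, so it contains a private input with probability at most $\delta$.

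Call a sample *good* if its indices are distinct and lie outside $J$. Repeated indices occur with probability at most $\phi^2/Q\le\delta$. Thus $\beta_n=\Pr(S_n\text{ is good}\mid W,\sigma)$ satisfies

$$\mathbb E\,\beta_n\ge1-4\delta. \tag{12}$$

**Step 4: The likelihood ratio is close to one.** By Step 2,

$$\beta_nZ_n=\sum_{S\text{ good}}q_n(S)\,\Lambda_n(\sigma,S).$$

Condition on $(W,A_n,P)$, which fixes $q_n$ and $J$. For a good $S$, the function $\Lambda_n(\cdot,S)$ is nonnegative and depends on $\phi$ coordinates outside $J$. By (11) and (9), its conditional mean is at most $e^{\alpha\phi}\le1+2\delta$. So $\mathbb E[\beta_nZ_n]\le1+2\delta$.

Combining this with $\mathbb E[1/Z_n]\le1$ and (12) gives

$$\mathbb E\big[\beta_n(Z_n+1/Z_n-2)\big]\le(1+2\delta)+1-2(1-4\delta)=10\delta .$$

For $Z>0$ we have $(1-1/Z)_+^2\le Z+1/Z-2$. By Cauchy–Schwarz,

$$\mathbb E(1-1/Z_n)_+\le\mathbb E(1-\beta_n)+\sqrt{10\delta}\le8\sqrt\delta .$$

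The total variation distance between the real and reference laws of $(W,\sigma)$ is therefore

$$\mathbb E\Big(1-\prod_nZ_n^{-1}\Big)_+\le\sum_n\mathbb E(1-1/Z_n)_+\le8N\sqrt\delta .\qquad∎$$

### H. Proof of Lemma V.5

**First family.** Let $\mathcal X=\mathbb Z_N\times[M]$. In twin $\omega\in[M]$, the input $(i,a)$ has label $y_\omega(i,a)=\mathbf 1[a=\omega]$.

Client $n$ *holds* the $g$ cells $i=n+1,\dots,n+g$, taken modulo $N$. Its input distribution is uniform on these cells. So $\mathcal D^X$ is uniform and the heterogeneity is $N/g=\kappa$. The client's models are, for $\theta\in[M]$,

$$h_{n,\theta}(i,a)=\begin{cases}0&\text{if } n\text{ holds cell } i,\\ \mathbf 1[a=\theta]&\text{otherwise.}\end{cases}$$

At each input at most one model of the class outputs 1, so the dimension is at most 1. Under $\mathcal D_n$ the view is identically zero and the label equals 1 with probability $1/M$. Hence these instances are twins.

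In twin $\omega$, the global error of $h_{n,\theta}$ is

$$\frac1{\kappa M}+\Big(1-\frac1\kappa\Big)\frac2M\,\mathbf 1[\theta\ne\omega]. \tag{13}$$

Therefore $\mathrm{OPT}=\mathrm{OPT}_2=1/(\kappa M)$.

Suppose that the clients return models from their own classes. On a random lift of twin $\omega$, client $n$ has expected error

$$\mathbb E_x|\mu_n^\omega-y_\omega|\ge\mathbb E_x|\mu_n^1-y_\omega|-\xi,$$

by Theorem V.4. The function $\mu_n^1$ is a mixture of the $h_{n,\theta}$ that does not depend on $\omega$. By (13), the average of $\mathbb E_x|\mu_n^1-y_\omega|$ over $\omega$ equals

$$\frac1{\kappa M}\Big[1+2(\kappa-1)\Big(1-\frac1M\Big)\Big].$$

Average over $n$, and choose $\omega$ and $\sigma$ for which the expected error is at least its average. This proves the first bound.

For arbitrary predictors, Jensen's inequality and Theorem V.4 bound client $n$'s expected squared error from below by

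$$\mathbb E_x(\mu_n^\omega-y_\omega)^2\ge\mathbb E_x(\mu_n^1-y_\omega)^2-2\xi.$$

For fixed $x$ and uniform $\omega$, the label $y_\omega(x)$ has variance $\frac1M(1-\frac1M)=\kappa(1-\frac1M)\mathrm{OPT}_2$. Averaging as before proves the second bound.

**Second family.** Let $\mathcal X=\{(i,i',a):i,i'\in[N],\ i\ne i',\ a\in\{1,2\}\}$. In twin $\omega\in\{1,2\}$, the label is $\mathbf 1[a=\omega]$.

The input $(i,i',a)$ belongs to client $i$ if its label is 1, and to client $i'$ otherwise. Each client's distribution is uniform on its $2(N-1)$ inputs, so $\mathcal D^X$ is uniform. For $\theta\in\{1,2\}$, let

$$h_{n,\theta}(i,i',a)=\begin{cases}1&\text{if } i=n,\\0&\text{if } i'=n,\\ \mathbf 1[a=\theta]&\text{otherwise.}\end{cases}$$

Each class has at most two models, so its dimension is at most 1. Under $\mathcal D_n$, the pair of view and label is $((1,1),1)$ or $((0,0),0)$, each with probability $\frac12$. Hence the two instances are twins.

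The model $h_{n,\omega}$ makes no error under $\mathcal D_n$. For $n'\ne n$, it errs on exactly two inputs of client $n'$: one with $(i,i')=(n,n')$ and one with $(i,i')=(n',n)$. Its error is therefore $1/(N-1)$ under $\mathcal D_{n'}$ and $1/N$ under $\mathcal D$.

The two twins have opposite labels everywhere. So the average of $\mathbb E_x|\mu_n^1-y_\omega|$ over $\omega$ is $\frac12$, and Theorem V.4 gives the bound $\frac12-\xi$ as before. ∎

### I. Proof of Theorem V.6

Theorems V.1 and V.2, with the bit counts of Section V-A, show that the stated ratios are achievable.

Suppose that some $c<2\kappa-1$ were achievable for hard labels. Choose $M$ so that

$$\zeta=\Big(2\kappa-1-\frac{2(\kappa-1)}M-c\Big)\frac1{\kappa M}>0.$$

Choose $\delta$ so that $\xi<\zeta/2$. Take $\phi,m,B$ from Definition III.1 with $d=1$ and $\varepsilon=\zeta/2$.

These choices fix $\ell$ independently of $Q$. By part 1 of Lemma V.3, the hypotheses of Theorem V.4 hold for the first family once $Q$ is large. Lemma V.5 then gives a lift on which

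$$\mathbb E\,G\ge c\cdot\mathrm{OPT}+\zeta-\xi>c\cdot\mathrm{OPT}+\varepsilon,$$

a contradiction. The family uses only two labels, so the argument applies to every $K\ge2$. Unrestricted heterogeneity is the case $\kappa=N$.

For soft labels and $c<N$, repeat the argument with $\kappa=N$. Choose $M$ so that $\zeta=\big(N(1-1/M)-c\big)/(NM)>0$, and choose $\delta$ so that $\xi<\zeta/4$.

For the last claim, use the second family with $\xi\le\varepsilon$ and $Q$ large. ∎
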